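# Sharp Worst-Case Rates for Clipped Augmented Lagrangian Penalties in Risk-Averse Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** A hard constraint in a Markov decision process (MDP) can be handled by clipping its violation and subtracting linear and quadratic penalties, with coefficients $\lambda$ and $\zeta$, inside a nested spectral risk measure. We determine how fast the penalized value approaches the constrained optimum. We assume Lipschitz dynamics and constraints, bounded rewards, violations and i.i.d. disturbances, and a calm perturbation function, but no convexity. Suppose that disturbance balls of radius $x$ have distorted probability at least of order $x^\sigma$. With $T$ transitions, the worst-case error has exact order $\min\{\lambda^{-1/\kappa},\zeta^{-1/(\kappa+1)}\}$, where $\kappa=\sigma(T-1)+\max\{\sigma,1\}$. With an infinite horizon, $\sigma>0$ and Lipschitz constant $L>1$, it has exact order $\sqrt{\log\Lambda}\,\exp(-\sqrt{2\log L\log\Lambda/\sigma})$, where $\Lambda=\lambda+\zeta$. Both rates are attained by scalar linear systems satisfying Slater's condition. In the infinite-horizon example, polynomial penalties remain insufficient under every vanishing coherent modification of the risk measure. A convex, non-coherent modification makes them sufficient without changing the value of any feasible policy.

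**Keywords:** constrained reinforcement learning; augmented Lagrangian; spectral risk; almost-sure constraints; convergence rate

**MSC:** 90C40; 90C15; 93E20

## 1. Introduction

In high-stakes sequential decisions, some outcomes must be excluded and the remaining ones must be weighed cautiously. Ahmad, Ramzan, Omair, and Habib [1] model this with instantaneous constraints and a nested spectral risk objective [2,3]. Building on the risk-neutral method of [4], they clip the violations, place an augmented Lagrangian penalty inside the risk measure, and increase its coefficients. Their convergence statement has no rate, and its argument presupposes optimal multipliers. This leaves a basic question: *how large must the penalty be for a given accuracy, and does risk aversion reduce it?*

Existing results do not answer it. For finitely many expectation constraints, strong duality [5] and augmented Lagrangian rates [6] are available. However, a constraint on a random state, as in the relief example of [1], imposes one inequality for each disturbance history. A finite penalty is known to suffice for deterministic systems with uniformly bounded time to failure [7,8]. For almost-sure constraints in convex stochastic programs, multipliers may be singular [9], and quadratic regularization is known to be consistent, also under risk aversion [10]. Small-ball probabilities give polynomial error bounds for static scenario programs [11]. To our knowledge, sharp penalty rates for multistage problems with continuous disturbances were not known, even for the expectation.

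### Research Contributions

Our results concern Lipschitz problems with bounded i.i.d. disturbances (Assumption 1). The upper rates also use a tail exponent $\sigma$ and calmness (Assumptions 2 and 3).

- We bound the penalized value by the perturbation function, for every spectrum and horizon (Theorem 1).
- We find the worst-case rate, up to constant factors, for finite horizons (Theorem 2) and, when $\sigma>0$, for the infinite horizon (Theorem 3). In the latter case, accuracy $\varepsilon$ needs a penalty of size $\exp(\Theta(\log^2(1/\varepsilon)))$.
- For stabilizable linear systems with compact convex constraints and Lipschitz rewards, we show that a penalty of this form suffices under Slater's condition in place of calmness (Theorem 4).
- If the risk measure has no worst-case component, no vanishing coherent modification of it permits polynomial penalties in general (Theorem 5). We give a non-coherent modification that does (Theorem 6).

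Section 2 fixes the notation, and Section 3 proves the general comparison. Section 4 derives the rates, and Section 5 develops the new mechanism. An example, a discussion, and conclusions follow in Sections 6–8. No theorem of [1] is used in the proofs.

## 2. Preliminaries

The periods are $t=0,\dots,T$, where $1\le T\le\infty$. The discount factor is $\gamma\in(0,1)$, and $B=1/(1-\gamma)$. Constants $c,C>0$ may depend on the problem, including a finite $T$, but not on the policy or the penalty coefficients.

### 2.1. State, Action, and Disturbance Spaces

The state space is closed and the action space $\mathcal A$ is compact. The disturbances $w_1,w_2,\dots$ are i.i.d. with law $\mu$ and compact support $\mathcal W$. All three sets lie in finite-dimensional normed spaces. The state $s_0$ is given, and $s_{t+1}=f_t(s_t,a_t,w_{t+1})$. By compactness,
$$m(x)=\inf_{w\in\mathcal W}\mu\{w':|w'-w|<x\}$$
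is positive for all $x>0$.

### 2.2. Policy Space

A policy $\pi$ specifies each $a_t\in\mathcal A$ as a Borel function of the history $(w_1,\dots,w_t)\in\mathcal W^t$.

### 2.3. Reward and Constraint Functions

The rewards $r_t(s,a)\in[0,1]$ are Borel. A constraint $g_t(s,a)\le0$ has clipped violation $v_t=\max\{g_t,0\}$, normalized to lie in $[0,1]$. Several constraints are combined by taking their maximum.

### 2.4. Risk Measure

Let $h:[0,1]\to[0,1]$ be concave and nondecreasing, with $h(0)=0$ and $h(1)=1$. For a bounded function $X$ of one disturbance and any constant $b\ge X$, put
$$\rho(X)=b-\int_{-\infty}^{b}h(\mu\{X<y\})\,dy,\qquad \bar\rho(X)=-\rho(-X). \tag{1}$$
The spectrum is $h'$. We also allow a jump $h(0+)>0$, which is a weight on the worst case. The choice $h(u)=\min\{u/\alpha,1\}$ gives the lower-tail conditional value at risk $\mathrm{CVaR}_\alpha$.

The functional $\rho$ is *coherent*: monotone, translation equivariant, positively homogeneous, and concave [2]. It satisfies $\rho\le\mathbb E$. Directly from (1),
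$$\bar\rho(X)=\int_0^\infty h(\mu\{X>y\})\,dy\quad(X\ge0),\qquad \rho(X)=\rho(X^+)-\bar\rho(X^-). \tag{2}$$

### 2.5. Reference Equations

For $\lambda,\zeta\ge0$, the penalty in Equation (49) of [1], with the multiplier's sign reversed, is
$$p_t(y)=\lambda\gamma^ty+\tfrac{\zeta}{2}\gamma^{2t}y^2.$$
We write $\Lambda=\lambda+\zeta$. Along a policy, the reward-to-go, penalty-to-go, and surrogate value are
$$U_t=\gamma^tr_t+\rho(U_{t+1}),\quad J_t=p_t(v_t)+\bar\rho(J_{t+1}),\quad Y_t=\gamma^tr_t-p_t(v_t)+\rho(Y_{t+1}). \tag{3}$$
Here $\rho$ acts on $w_{t+1}$, and all three vanish after $T$. For $T=\infty$, they are the uniform limits of their truncations. Coherence gives
$$U_t-J_t\le Y_t\le\min\{U_t,\ \gamma^tB-J_t\}. \tag{4}$$

## 3. Risk-Averse Markov Decision Processes with Clipped Penalties

**Assumption 1.** *Some policy satisfies $v_t=0$ almost surely for all $t$. The functions $f_t,v_t$ are continuous, and for some $L\ge1$, with $L>1$ if $T=\infty$,*
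$$|f_t(s,a,w)-f_t(s',a,w')|\le L|s-s'|+|w-w'|,\qquad |v_t(s,a)-v_t(s',a)|\le|s-s'|.$$

The two unit constants can be arranged by rescaling the norms. The perturbation function is
$$P(\xi)=\sup\{U_0:\ L^{-t}v_t\le\xi\text{ almost surely for all }t\}.$$
Thus $P(0)$ is the constrained optimum. For $L=1/\gamma$, this perturbs the discounted constraints $\gamma^tg_t\le0$ of [1]. The dual function and its error are
$$D(\lambda,\zeta)=\sup_\pi Y_0,\qquad \Delta(\lambda,\zeta)=D(\lambda,\zeta)-P(0).$$
By Fubini's theorem, feasible policies have $J_0=0$, so $\Delta\ge0$. The next statement shows that $\Delta$ also controls the policy error considered in [1].

**Proposition 1.** *If $\pi$ attains $D(\lambda,\zeta)$, then*
$$\Delta(\lambda,\zeta)\le U_0-P(0)\le2\Delta(\lambda/2,\zeta/2),\qquad \zeta\,\mathbb E\sum_t\gamma^{2t}v_t^2\le2B.$$

**Proof.** The first inequality is $Y_0\le U_0$. For fixed $\pi$, the value $Y_0$ is concave in $(\lambda,\zeta)$. Hence $2D(\lambda/2,\zeta/2)\ge U_0+D(\lambda,\zeta)\ge U_0+P(0)$. Finally, $\rho\le\mathbb E$ gives $0\le Y_0\le B-\mathbb E\sum_tp_t(v_t)$. □

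### Comparison with the Perturbation Function

Let $Z_1,Z_2,\dots\ge0$ be independent, with $\Pr(Z_j<x)=h(m(x-))>0$ for $x>0$. For $\xi\in(0,1]$, let $N$ be the largest period with $L^N\xi<2$, and put
$$K=\min_{t\le N}p_t(L^t\xi/2),\qquad \Phi_t(z)=\Pr\Big(\sum_{j=t+1}^NL^{-j}Z_j<z\Big).$$

**Theorem 1.** *Under Assumption 1, if $K\Phi_0(\xi/2)\ge B$, then $P(0)\le D(\lambda,\zeta)\le P(\xi)$.*

The proof uses a discounted reachability value of the kind studied in [12]. It measures the weighted violation that the disturbances can force:
$$b_t(s,a)=\max\Big\{L^{-t}v_t(s,a),\ \max_{w\in\mathcal W}\beta_{t+1}(f_t(s,a,w))\Big\},\qquad \beta_t(s)=\min_ab_t(s,a),$$
with $b_T=L^{-T}v_T$. For $T=\infty$, take the limit of the truncations. It is uniform, because extending a horizon $k$ changes these functions by at most $L^{-k}$. By induction, $b_t$ and $\beta_t$ are continuous, take values in $[0,L^{-t}]$, and are $L^{-t}$-Lipschitz in $s$.

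Write $x_t=b_t(s_t,a_t)$. At every history, either $x_t=L^{-t}v_t$, or $t<T$ and a maximizer $w^*\in\mathcal W$ in the definition of $b_t$ gives
$$x_t\le L^{-t-1},\qquad x_{t+1}\ge x_t-L^{-t-1}|w_{t+1}-w^*|. \tag{5}$$

**Lemma 1.** *For every policy and every history of length $t\le N$, we have $J_t\ge K\Phi_t(x_t-\xi/2)$. Moreover, $\beta_0(s_0)=0$.*

**Proof.** We use backward induction. There is nothing to prove unless $x_t>\xi/2$. If $x_t=L^{-t}v_t$, then $J_t\ge p_t(v_t)\ge K$.

Otherwise (5) holds, and its first part forces $t<N$. The induction hypothesis gives $J_{t+1}\ge K\psi(|w_{t+1}-w^*|)$, where
$$\psi(d)=\Phi_{t+1}(x_t-\xi/2-L^{-t-1}d).$$
This function is nonincreasing and right-continuous, so each set $\{\psi>y\}$ has the form $[0,d_y)$. By (2),
$$J_t\ge K\int_0^\infty h(\mu\{|w-w^*|<d_y\})\,dy\ge K\int_0^\infty\Pr(Z_{t+1}<d_y)\,dy=K\,\mathbb E\psi(Z_{t+1}).$$
The last expectation equals $\Phi_t(x_t-\xi/2)$.

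If a feasible policy had $x_0>0$, the choices $\xi=x_0$ and $\lambda=1$ would give $J_0>0$. This is impossible, so $\beta_0(s_0)=0$. □

The next lemma is an approximate, risk-averse form of the principle in [7] that doomed states should be worth less than viable ones.

**Lemma 2.** *Suppose that $Y_t\le0$ at every history of $\pi$ with $x_t>\xi$. Then some policy $\pi'$ satisfies $L^{-t}v_t\le\xi$ at all histories and has reward-to-go $U_0'\ge Y_0$. If $x_0\le\xi$, then $\pi'$ has the same first action as $\pi$, and $U_1'\ge Y_1$ everywhere.*

**Proof.** Let $\tau$ be the first period with $x_\tau>\xi$ under $\pi$. Let $\pi'$ follow $\pi$ before $\tau$ and use a Borel minimizer of $b_t(s_t,\cdot)$ from $\tau$ onward. We have $\beta_\tau(s_\tau)\le\xi$, by Lemma 1 if $\tau=0$ and by $x_{\tau-1}\le\xi$ otherwise. Hence $b_t\le\xi$ throughout under $\pi'$.

We claim that $Y_t\le U_t'$ on $\{\tau\ge t\}$. On $\{\tau=t\}$, this follows from $Y_t\le0\le U_t'$. Choose a period $k$ with $k=T$ or $L^{-k}\le\xi$. On $\{\tau>k\}$ no switch ever occurs, so the claim holds at $k$. For $t<k$, the actions agree on $\{\tau>t\}$, and backward induction gives
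$$Y_t\le\gamma^tr_t+\rho(Y_{t+1})\le\gamma^tr_t+\rho(U_{t+1}')=U_t'.$$
The cases $t=0$ and $t=1$ prove the lemma. □

**Proof of Theorem 1.** If $x_t>\xi$, then $t\le N$, and Lemma 1 gives $J_t\ge K\Phi_0(\xi/2)\ge B$. Thus $Y_t\le0$ by (4). Lemma 2 now gives $Y_0\le P(\xi)$ for every policy. □

## 4. Convergence Rates

**Assumption 2.** *For some $\sigma\ge0$ and $c_0\in(0,1]$, we have $h(m(x))\ge c_0x^\sigma$ on $(0,1]$.*

**Assumption 3.** *For some $C_0$, we have $P(\xi)\le P(0)+C_0\xi$ on $[0,1]$.*

If $\mathcal W$ is a convex body in $\mathbb R^n$ on which $\mu$ has a density bounded away from zero, Assumption 2 holds with $\sigma=n$ for every $h$. Assumption 3 is calmness, which characterizes exact penalization in deterministic optimization [13].

The lower bounds use the following setting.

**Assumption 4.** *For some $n\ge1$, we have $\mathcal W=[0,1]$ and $\mu[0,x)=x^n$ on $[0,1]$. Also, $h(u)\le C_1u^\theta$ on $(0,1]$ for some $\theta\in[0,1]$, and $\sigma=n\theta$.*

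If in addition $h(u)\ge cu^\theta$, then Assumption 2 holds with the same $\sigma$, because $m(x)\ge x^n$. In that case our upper and lower bounds match. Every $\sigma\ge0$ arises in this way, and every bounded spectrum without a jump, including CVaR, has $\theta=1$.

### 4.1. Finite Horizon

Write $[y]=\min\{1,y^+\}$. "Problem 1" has $L=1$, $\mathcal A=[0,1]$, $s_0=-1/2$, and
$$s_{t+1}=s_t+a_t-w_{t+1},\qquad v_T=[s_T],\qquad r_0=a_0,\qquad r_1=[1+s_1].$$
All other rewards and violations vanish. After a deterministic shift of the state, these are the one-area relief dynamics of [1]: $a_t$ is unused capacity, and $w_t$ is the shortfall of demand below its maximum. The policy $a_t\equiv0$ satisfies the constraint $s_T\le0$ with margin $1/2$.

**Theorem 2.** *Let $T<\infty$ and $\Lambda\ge2$, and put*
$$\kappa=\sigma(T-1)+\max\{\sigma,1\},\qquad R_T=\min\{\lambda^{-1/\kappa},\zeta^{-1/(\kappa+1)}\}.$$

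*(a) Under Assumptions 1–3, $\Delta\le CR_T$.*

*(b) Under Assumption 4, "Problem 1" satisfies Assumptions 1 and 3, and $\Delta\ge cR_T$.*

**Proof.** Put $\Psi(x)=\lambda x^\kappa+\zeta x^{\kappa+1}$.

*(a)* At a history with $x=x_t>0$, apply Lemma 1 with $\xi=x$. Requiring each $Z_j<x/(2T)$ gives
$$J_t\ge c(\lambda x+\zeta x^2)\,x^{\sigma(T-t)}. \tag{6}$$
Let $\varepsilon=AR_T$, where $A\ge1$ is a large constant. Since $\Delta\le B$, we may assume that $\varepsilon<1$. Note that $\Psi(x)\ge A$ for $x\ge\varepsilon$.

If $t\ge1$ and $x_t>\varepsilon$, then $1+\sigma(T-t)\le\kappa$, so (6) gives $J_t\ge cA\ge B$. Thus $Y_t\le0$ at these histories. If $x_0\le\varepsilon$, Lemma 2 therefore gives $Y_0\le P(0)+C_0\varepsilon$.

Now suppose that $x=x_0>\varepsilon$. If $x=v_0$, then $J_0\ge\Psi(x)/2\ge B$, and $Y_0\le0$. Otherwise, (5) gives $x_1\ge x/2$ on the ball $|w_1-w^*|<x/2$. On this ball, (6) yields
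$$J_1\ge I:=c'(\lambda x+\zeta x^2)x^{\sigma(T-1)}\ge c'A\ge2B,$$
so $Y_1\le-I/2$ there. Lemma 2 with $\xi=x$ gives $Y_1^+\le U_1'$ everywhere. By (2) and $\sigma T\le\kappa$,
$$Y_0\le r_0+\rho(U_1')-\tfrac I2c_0(x/2)^\sigma\le P(x)-c''x\Psi(x)\le P(0)+(C_0-c''A)x.$$
For large $A$, this is at most $P(0)$.

*(b)* Assumption 1 is immediate. The sum of the disturbances is arbitrarily small with positive probability, so $v_T\le\xi$ almost surely forces $a_0\le1/2+\xi$. With $X=\gamma(1-w_1)$, it follows that
$$P(0)=\tfrac12+\rho(X),\qquad P(\xi)\le P(0)+2\xi.$$

Take $x=cR_T$ with $c\le1/4$, so that $x\le1/4$ and $\Psi(x)\le2c$. Use $a_0=1/2+x$ and $a_t=0$ afterward. The violation is at most $x$, and it requires $w_j<x$ for all $j$. Hence
$$Y_1\ge X':=X-I\,\mathbf 1\{w_1<x\},\qquad\text{where now } I=(\lambda x+\zeta x^2)(C_1x^\sigma)^{T-1}.$$
Thus $\Delta\ge x-(\rho(X)-\rho(X'))$. It suffices to show that $\rho(X)-\rho(X')\le x/2$ for small $c$.

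If $\sigma\ge1$, coherence bounds this difference by $IC_1x^\sigma=C_1^Tx\Psi(x)\le x/2$.

If $\sigma<1$, then $I=C_1^{T-1}\Psi(x)\le\gamma/4$. The probabilities $\mu\{X<y\}$ and $\mu\{X'<y\}$ then differ only for $y>\gamma/2$, where both are at least $1/2$. By concavity, $h$ is 2-Lipschitz on $[1/2,1]$. Therefore (1) bounds the difference by $2\,\mathbb E(X-X')\le2Ix\le x/2$. □

**Note:** Every $h$ satisfies Assumption 4 with $\theta=0$. Hence no finite multiplier is exact in "Problem 1", whatever the spectrum. The term $\max\{\sigma,1\}$ arises because a moderate penalty can fall on favorable scenarios, which risk aversion does not amplify.

### 4.2. Infinite Horizon

"Problem 2" has $L>1$, $\mathcal A=[0,L+1]$, $s_0=-1$, and
$$s_{t+1}=L(s_t+a_t)-w_{t+1},\qquad v_t=\min\{1,\operatorname{dist}(s_t,[-L-2,1])\},\qquad r_0=\frac{a_0}{L+1}.$$
Later rewards vanish. For $\mathcal W=[0,1]$, the policy $a_t=-s_t-1/2$ keeps both states and actions uniformly inside their intervals, so Slater's condition holds.

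**Theorem 3.** *Let $T=\infty$ and $\sigma>0$, and put*
$$R(\Lambda)=\sqrt{\log\Lambda}\;\exp\Big(-\sqrt{2\log L\,\log\Lambda/\sigma}\Big).$$
*The following hold for all sufficiently large $\Lambda$.*

*(a) Under Assumptions 1 and 2, $D\le P(CR(\Lambda))$. If Assumption 3 also holds, then $\Delta=O(R(\Lambda))$.*

*(b) Under Assumption 4, "Problem 2" satisfies Assumptions 1 and 3, and $\Delta\ge cR(\Lambda)$.*

**Proof.** Put $\ell=\log L$ and
$$Q(k)=\sigma\big(\tfrac12k^2\ell+k\log k\big),\qquad z_k=k\ell+\log k,\qquad z=\sqrt{2\ell\log\Lambda/\sigma}.$$
Then
$$\log\Lambda-Q(k)=\frac{\sigma}{2\ell}\big(z^2-z_k^2+\log^2k\big). \tag{7}$$
The increments of $z_k$ are bounded. Whenever $z_k=z+O(1)$, the quantity $L^{-k}=ke^{-z_k}$ has the same order as $R(\Lambda)$.

*(a)* Take $\xi=2L^{-k-1}$ with $k$ large, so that $N=k$. Then $K\ge\frac\Lambda2\gamma^{2k}L^{-2k-2}$, and
$$\Phi_0(\xi/2)\ge\prod_{j=1}^k\Pr\big(Z_j<L^{j-k-1}/k\big)\ge c_0^k\,k^{-\sigma k}L^{-\sigma k(k+1)/2}.$$
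Theorem 1 therefore provides a constant $C_2$ such that
$$\log\Lambda\ge Q(k)+C_2k\quad\Longrightarrow\quad D\le P(2L^{-k-1}). \tag{8}$$
Choose the largest $k$ with $z_k\le z-C_2/\sigma$. Then $z^2-z_k^2\ge2C_2k\ell/\sigma$, so (7) verifies the hypothesis of (8).

*(b) Calmness.* Assumption 1 is immediate. Suppose that $a_0=1+x$ with $x>0$. Let $t\ge1$ be the first period with $L^tx\ge3$. Since $x\le L$, we have $L^tx\le3L^2$. Actions are nonnegative, so
$$s_t\ge L^tx-\sum_{j\le t}L^{t-j}w_j.$$
Thus $v_t=1$ with positive probability, and the constraint $L^{-t}v_t\le\xi$ forces $x\le3L^2\xi$. The policy with $a_0=1$ and $a_t=s_t^-$ afterward is feasible. Hence
$$P(0)=\frac1{L+1},\qquad P(\xi)\le P(0)+3L\xi. \tag{9}$$

*Lower bound.* Use $a_0=1+L^{-k}$ and $a_t=s_t^-$ afterward. For $t\ge1$, we have $s_{t+1}=Ls_t^+-w_{t+1}$ and $-1\le s_t\le L^{t-k}$. Once such a state is nonpositive, all later states lie in $[-1,0]$. A violation at any time therefore requires $s_1,\dots,s_k>0$. The total penalty is at most
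$$\Lambda B\,\mathbf 1\Big\{\sum_{j=1}^kL^{k-j}w_j<1\Big\}\le\Lambda Be^k\prod_{j=1}^k\exp(-kL^{k-j}w_j). \tag{10}$$
By positive homogeneity, the nested evaluation of this product factorizes. Thus
$$\Delta\ge\frac{L^{-k}}{L+1}-\Lambda Be^k\prod_{i=0}^{k-1}\bar\rho\big(e^{-kL^iw}\big). \tag{11}$$
For $u>0$, (2) gives
$$\bar\rho(e^{-uw})\le C_1u^{-\sigma}\int_0^1\log^\sigma(1/y)\,dy=C_1\Gamma(1+\sigma)u^{-\sigma}.$$
The subtracted term in (11) is therefore at most $\Lambda e^{-Q(k)+Ck}$.

Choose the smallest $k$ with $z_k\ge z+A$, where $A$ is a constant. Then $z^2-z_k^2\le-Ak\ell$. By (7), the subtracted term is at most $e^{(C'-\sigma A/2)k}$, with $C'$ independent of $A$. For large $A$, this is at most half of the first term in (11). □

**Note:** The form of $Q$ is classical. It occurs in Mahler's partition problem [14] and in the lower tail of the Fabius distribution [15]. Theorem 1 shows that a small-ball probability of this kind controls the whole class of control problems.

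**Corollary 1.** *Run Algorithm 1 of [1] on "Problem 2" with exact inner maximization, a positive initial $\zeta$, and growth factor $u>1$. Let Assumptions 2 and 4 hold with the same $\sigma>0$. At iteration $i$,*
$$U_0-P(0)=\Theta\Big(\sqrt i\,e^{-\sqrt{2i\log L\log u/\sigma}}\Big),\qquad\text{whereas}\qquad \mathbb E\sum_t\gamma^{2t}v_t^2=O(u^{-i}).$$

**Proof.** Each update increases $\lambda$ by a bounded amount and multiplies $\zeta$ by $u$. Hence $\log\Lambda=i\log u+O(1)$. Apply Theorem 3 and Proposition 1. □

### 4.3. Linear Systems

For linear systems, Slater's condition can replace calmness. The rewards need not be concave. We use Euclidean norms on states and actions.

**Theorem 4.** *Let $T=\infty$ and $s_{t+1}=\mathbf As_t+\mathbf Ba_t+\mathbf Ew_{t+1}$ in $\mathbb R^d$, with $(\mathbf A,\mathbf B)$ stabilizable, and fix $L>\max\{1,\|\mathbf A\|\}$. Let $v_t=\min\{1,\operatorname{dist}((s,a),\mathcal C)\}$, where $\mathcal C\subset\mathbb R^d\times\mathcal A$ is compact and convex. Suppose that the rewards are uniformly Lipschitz, and that some policy always keeps the ball of radius $\delta\in(0,1]$ around $(s_t,a_t)$ inside $\mathcal C$. Then $P(\xi)\le P(0)+C\xi^\eta$ for some $\eta>0$. Under Assumption 2 with $\sigma>0$, it follows that $\Delta\le Ce^{-c\sqrt{\log\Lambda}}$ for large $\Lambda$.*

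**Proof.** Let $z_t=(s_t,a_t)$ be a trajectory admissible for $P(\xi)$, and let $z_t^0=(s_t^0,a_t^0)$ be the interior trajectory driven by the same disturbances. Choose $\mathbf F$ so that $\mathbf A+\mathbf{BF}$ has spectral radius below one. For $\eta\in(0,1]$, define
$$\omega_t=\min\{1,(2\xi L^t/\delta)^\eta\},\qquad z_t'=\omega_tz_t^0+(1-\omega_t)z_t+(y_t,\mathbf Fy_t),$$
where $y_0=0$ and
$$y_{t+1}=(\mathbf A+\mathbf{BF})y_t+(\omega_{t+1}-\omega_t)(s_{t+1}-s_{t+1}^0).$$
Substitution shows that $z'$ is an adapted trajectory of the system starting from $s_0$. The following estimates hold almost surely.

While $\omega_t<1$, we have $\operatorname{dist}(z_t,\mathcal C)\le\delta\omega_t/2$. Hence $|z_t-z_t^0|$ and $|s_{t+1}-s_{t+1}^0|$ are bounded by a constant in these periods. Also, $0\le\omega_{t+1}-\omega_t\le(L^\eta-1)\omega_t$, and the increment vanishes once $\omega_t=1$. Stability gives
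$$|(y_t,\mathbf Fy_t)|\le C_3(L^\eta-1)\omega_t,$$
with $C_3$ independent of $\eta$ and $\xi$. Fix $\eta$ so that $C_3(L^\eta-1)\le\delta/2$ and $\gamma L^\eta<1$.

Let $\bar z_t$ be the projection of $z_t$ onto $\mathcal C$. Then $z_t'=\omega_t(z_t^0+u_t)+(1-\omega_t)\bar z_t$ for some $|u_t|\le\delta$, so $z_t'\in\mathcal C$. After a change on a null set, $z'$ therefore defines a feasible policy.

Moreover, $|r_t(z_t')-r_t(z_t)|\le C\omega_t$, by the Lipschitz property if $\omega_t<1$ and by boundedness otherwise. The loss in $U_0$ is at most $C\sum_t\gamma^t\omega_t=O(\xi^\eta)$. The last assertion follows from Theorem 3(a). □

## 5. Tail-Augmented Constraint Handling Mechanism

### 5.1. Limitation of Coherent Surrogates

Bound (10) uses only the maximum total penalty and the fact that no violation means no penalty. Changing the shape of the clipped penalty, even to an indicator, therefore does not help. One might instead train with a slightly more cautious risk measure.

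**Theorem 5.** *Let $T=\infty$.*

*(a) If $h(0+)>0$, then $\Delta\le C\Lambda^{-c}$ for large $\Lambda$ under Assumptions 1 and 3.*

*(b) Let $h(0+)=0$, and consider "Problem 2" with disturbances uniform on $[0,1]$. For each $\varepsilon>0$, replace $\rho$ in the surrogate by a coherent functional $\rho_\varepsilon$ for which (3) is measurable. Suppose that*
$$\delta_\varepsilon=\sup_{0\le X\le1}\big(\rho(X)-\rho_\varepsilon(X)\big)\to0\quad\text{as }\varepsilon\to0.$$
*If coefficients with sum $\Lambda_\varepsilon$ give a dual value of at most $P(0)+\varepsilon$, then $\log\Lambda_\varepsilon/\log(1/\varepsilon)\to\infty$.*

**Proof.** *(a)* Assumption 2 holds with $\sigma=0$. The derivation of (8) remains valid with $Q=0$, so take $k=\lfloor\log\Lambda/C_2\rfloor$.

*(b)* Inequality (11) used only coherence, so it holds for $\rho_\varepsilon$. Each factor in its product is at most
$$\bar\rho(e^{-kw})+\delta_\varepsilon\le\nu:=h(k^{-1/2})+e^{-\sqrt k}+\delta_\varepsilon.$$
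Take the largest $k$ with $L^{-k}\ge2(L+1)\varepsilon$. Then (11) gives $\varepsilon\le\Lambda_\varepsilon B(e\nu)^k$. Since $k$ has order $\log(1/\varepsilon)$ and $\nu\to0$, the claim follows. □

The condition $\delta_\varepsilon\to0$ is needed for the surrogate to value unconstrained one-step problems uniformly well.

### 5.2. Surrogate Objective

Part (b) rests on positive homogeneity, so we give up that property. In period $t$ of the surrogate recursion, replace $\rho$ by
$$\hat\rho_t(X)=\min\big\{\rho(X),\ \mathrm{CVaR}_\alpha(X)+\gamma^{t+1}B\big\}. \tag{12}$$
This functional is monotone, translation equivariant, and concave. Its negative is thus a convex risk measure in the sense of [16]. It agrees with $\rho$ whenever $0\le X\le\gamma^{t+1}B$, so only penalties can activate its second branch. Denote the resulting values by $\hat Y_t$ and $\hat D$.

### 5.3. Developed Mechanism

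Let $q=\max\{1,\log(1/\gamma)/\log L\}$.

> **Algorithm 1: Tail-augmented constraint handling**
> 1. Choose a tolerance $\xi\in(0,1]$.
> 2. Choose $0<\alpha\le m((L-1)\xi/2)$ and $\lambda\ge B^2(2/\xi)^q$, and set $\zeta=0$.
> 3. Maximize $\hat Y_0$ over policies.

The algorithm needs $L$ and a lower bound on $m$. It does not compute the functions $b_t$.

### 5.4. Theoretical Results for Convergence

**Theorem 6.** *Let Assumption 1 hold with $L>1$, for any horizon and any $h$. In Algorithm 1, every feasible policy has $\hat Y_0=U_0$, and $P(0)\le\hat D\le P(\xi)$. In particular, under Assumption 3, error $\varepsilon$ is reached with $\lambda=O(\varepsilon^{-q})$. If $m(x)\ge cx^n$ near zero, then $\alpha$ can be taken of order $\varepsilon^n$.*

**Proof.** Penalties that vanish almost surely do not affect $\hat Y_0$. Without penalties, the values in period $t+1$ lie in $[0,\gamma^{t+1}B]$, where $\hat\rho_t=\rho$. This proves the first assertion and $\hat D\ge P(0)$.

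For $t\le N$, we have $(\gamma L)^t\ge L^{-(q-1)t}\ge(\xi/2)^{q-1}$. Hence $K\ge\lambda(\xi/2)^q\ge B^2$. Put $\xi_t=\xi(1+L^{-t})/2$. We claim that
$$x_t>\xi_t\quad\Longrightarrow\quad\hat Y_t\le\gamma^tB^2-K. \tag{13}$$
The hypothesis forces $t\le N$, so we use backward induction. If $x_t=L^{-t}v_t$, then $\hat Y_t\le Y_t\le\gamma^tB-K$.

Otherwise, (5) gives $x_{t+1}>\xi_{t+1}$ on the ball of radius $(L-1)\xi/2$ around $w^*$. This ball has probability at least $\alpha$, so $\mathrm{CVaR}_\alpha(\hat Y_{t+1})\le\gamma^{t+1}B^2-K$. Using $1+\gamma B=B$, we obtain
$$\hat Y_t\le\gamma^t+\gamma^{t+1}B+\gamma^{t+1}B^2-K=\gamma^tB^2-K.$$

By (13), $\hat Y_t\le0$ whenever $x_t>\xi$. Since $\hat\rho_t\le\rho$, the proof of Lemma 2 applies to $\hat Y$ and gives $\hat Y_0\le P(\xi)$. □

## 6. Numerical Example

Consider "Problem 2" with $L=2$, $\gamma=0.9$, uniform disturbances, and $\rho=\mathrm{CVaR}_{\alpha_0}$. The event in (10) is a simplex of volume $1/(k!\,2^{k(k-1)/2})$, and $\bar\rho\le\mathbb E/\alpha_0$ on nonnegative functions. Since $P(0)=1/3$, a relative error $\Delta/P(0)\le2^{-k-1}$ requires
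$$\Lambda\ge\tfrac1{30}\,\alpha_0^k\,k!\,2^{k(k-1)/2-k-1}.$$
By (9) and Theorem 6, Algorithm 1 reaches relative error $\varepsilon$ with $\xi=\varepsilon/18$ and $\lambda=3600/\varepsilon$. Table 1 evaluates both formulas. The tail levels $0.4$, $0.2$, and $0.01$ correspond to the confidence levels used in [1].

**Table 1.** Necessary $\Lambda$ for the original surrogate (rounded down) and sufficient $\lambda$ for Algorithm 1 (rounded up).

| Relative error | Expectation | $\alpha_0=0.4$ | $\alpha_0=0.2$ | $\alpha_0=0.01$ | Algorithm 1 |
|---|---|---|---|---|---|
| $2^{-10}$ | $8\cdot10^{11}$ | $2\cdot10^{8}$ | $4\cdot10^{5}$ | $0$ | $4\cdot10^{6}$ |
| $2^{-15}$ | $2\cdot10^{32}$ | $5\cdot10^{26}$ | $3\cdot10^{22}$ | $2\cdot10^{4}$ | $2\cdot10^{8}$ |
| $2^{-20}$ | $10^{61}$ | $3\cdot10^{53}$ | $6\cdot10^{47}$ | $10^{23}$ | $4\cdot10^{9}$ |

## 7. Discussion

The infinite-horizon rate has a simple cause. In "Problem 2", an action that oversteps the safe region by $\varepsilon$ leads to a violation only after about $\log(1/\varepsilon)/\log L$ periods. Each of these periods needs a nearly extreme disturbance, and their small probabilities multiply. A bounded spectrum amplifies each probability by at most a constant. Changing a fixed CVaR level therefore affects only the constant in Theorem 3.

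Corollary 1 also limits what training curves can show. Expected violations may vanish geometrically while the value error decays more slowly than any geometric sequence.

## 8. Conclusions

Under Lipschitz, tail, and calmness assumptions, we determined the worst-case rates of clipped augmented Lagrangian penalties for nested spectral risk. We also showed that a convex tail augmentation makes polynomial penalties sufficient where vanishing coherent modifications cannot.

The rates are sharp over the stated class, and individual problems may converge faster. They concern exact maximization of the surrogate over the policies of Section 2.2. Algorithm 1 must resolve tails of small probability $\alpha$, and we prove no sample-complexity bound for it. Such a bound, and the exact rate for a given multidimensional linear system, remain open.
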